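# Row Sums of the Dual Hessian for Distributed MPC with Integrators and Polytopic Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Known estimates of the off-diagonal decay of the dual Hessian in distributed MPC depend on condition numbers, which can blow up as the horizon $N$ grows and the barrier parameter vanishes. We ask whether the absolute row sums of the Hessian nevertheless stay bounded. We consider time-invariant subsystems with $\nu$ integrators in every input channel, otherwise stable dynamics, polytopic input constraints and no state constraints. The answer depends on the shape of the input polytope. If $\nu=1$, or if the polytope is a parallelotope, then the row sums are bounded and the blocks decay like $1/|i-j|$, uniformly in the horizon, the barrier parameter and the dual variables. In every other case, if the coupling involves all position coordinates, the worst-case row sums grow at least like $N^{(\nu-1)/(2\nu-1)}$, whatever the positive definite weights. In the bounded case, a band of half-width $b$ has uniform error $O(1/b)$ if the coupling does not involve the positions. If it does involve them, the error does not tend to zero uniformly.

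**Keywords** Distributed MPC · Dual Hessian · Interior-point methods · Spline projections

## 1 Introduction

Dual decomposition allows a network of systems to be controlled with Model Predictive Control (MPC) while each system solves only its own problem. In [12], the local inequalities are replaced by a barrier, so that the prices which coordinate the systems can be updated with Newton steps. Each step requires a linear system with the dual Hessian to be solved.

In [8], see also [9], Klintberg and Gros show that this Hessian decays exponentially away from its diagonal when the couplings are non-delayed. They replace it by a band and bound the error through absolute row sums. Their constants depend on the conditioning of the local normal equations, and hence on the barrier parameter, although their experiments show little such dependence.

Related decay estimates are known for the sensitivity of optimal control problems. In [17], they are derived from a uniform linear independence constraint qualification, and in [18] from controllability by the unsaturated inputs. These conditions fail for an integrator whose input saturates for a long time. In [11], it is shown that hard constraints can indeed destroy exponential decay.

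A similar difficulty arises in approximation theory. In [16], Shadrin proved de Boor's conjecture that the $L^2$ projection onto scalar splines is bounded in the maximum norm, independently of the knots. A shorter proof is given in [5], kernel estimates in [14], and an extension to Chebyshevian splines in [7]. In [13], the statement is shown to fail for splines in several variables.

In this paper, we ask whether the row sums of the dual Hessian remain bounded when exponential decay is lost. This amounts to asking whether a uniformly small price change can only cause a uniformly small response, however long the horizon is. We study subsystems with integrators, such as vehicles. Their sensitivities are vector-valued splines, with knots where the input is not fully saturated, and the input polytope prescribes the direction of each knot.

### 1.1 Contributions

Our main result is a classification of the subsystems defined in Section 2.3, which have $\nu$ integrators per input channel and only input constraints. If the coupling involves all positions, then

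> the row sums are uniformly bounded if and only if $\nu=1$ or the input polytope is a parallelotope.

Theorem 2 gives the bound, and Theorem 3 gives polynomial growth in all remaining cases. For a planar double integrator, box limits on the acceleration thus give bounded row sums. Every polygon with five or more sides gives worst-case growth of order at least $N^{1/3}$. For a planar single integrator, every polygon gives bounded row sums.

In the bounded case, we also obtain a version of the clipping estimate of [8] that is free of condition numbers, for couplings that do not involve the positions (Corollary 1). Section 4 shows that this restriction is necessary and that the rates cannot be improved.

The proof does not use Shadrin's theorem, which covers neither interacting channels nor linearly dependent knot directions. It uses a multiplier identity, in the spirit of Rellich's identity, and an induction on the dimension.

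### 1.2 Notations

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the spectral norm. We write $a\lesssim b$ if $a\le Kb$ with $K$ depending only on the fixed data of the statement. Such constants never depend on the horizon, the barrier parameter, the dual variables, the linear costs, the initial state or the knots. The total variation on $\mathbb R$ is denoted by $\operatorname{Var}$. For a block matrix $V$, let

$$
\|V\|_{(0)}=\max_j\sum_i\|V_{ij}\|,\qquad
\|V\|_{(1)}=\max_j\sum_i(1+|i-j|)\|V_{ij}\|,\qquad
\|V\|_{(*)}=\max_{i,j}(1+|i-j|)\|V_{ij}\|.
$$

The first two norms are submultiplicative, and $\|VV'\|_{(*)}\le\|V\|_{(*)}\|V'\|_{(1)}$. For symmetric $V$, the number $\|V\|_{(0)}$ is the largest block row sum, and it dominates $\|V\|$.

## 2 Preliminaries

### 2.1 Problem formulation

We consider $M$ subsystems with variables $z_{k,i}=(x_{k,i},u_{k,i})$ and given initial states:

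$$
\begin{aligned}
\min_z\quad&\sum_{k=1}^M\sum_{i=0}^N\tfrac12z_{k,i}^TH_{k,i}z_{k,i}+c_{k,i}^Tz_{k,i}\\
\text{s.t.}\quad&\sum_{k=1}^MF_kz_{k,i}=e_i,\qquad x_{k,i+1}=A_kx_{k,i}+B_ku_{k,i},\qquad u_{k,i}\in\mathcal U_k .
\end{aligned}\tag{1}
$$

The weights equal a fixed $H_k\succ0$ for $i<N$ and a fixed terminal weight $H_k'\succ0$ for $i=N$. Each $\mathcal U_k=\{u:G_ku\le g_k\}$ is a bounded polytope with nonempty interior, described without redundant inequalities. A *parallelotope* is an invertible affine image of a cube.

### 2.2 The dual Hessian

As in [8, 12], we relax the inequalities with a logarithmic barrier with parameter $\tau>0$, and dualize the couplings with multipliers $\lambda$. The Hessian of the convex dual function is

$$
\nabla^2d(\lambda,\tau)=\sum_{k=1}^MW_k,\qquad W_k=\bar F_kZ_k(Z_k^T\Phi_kZ_k)^{-1}Z_k^T\bar F_k^T.\tag{2}
$$

Here $\bar F_k=\operatorname{diag}(F_k,\dots,F_k)$, and the columns of $Z_k$ form a basis of the trajectories with zero initial state. The matrix $\Phi_k$ is the Hessian of the local cost plus the barrier, evaluated at the local minimizer. Each inequality contributes a rank-one term with weight $\tau/\text{slack}^2$. This is the null-space form of [8, Proposition 1].

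Until Section 3.5 we study one subsystem, drop the index $k$, and denote its number of inputs by $m$.

### 2.3 Subsystems with integrators

**Definition 1** The subsystem is of *type* $\nu\ge1$ if the rational matrix

$$
X(\zeta)=(1-\zeta)^\nu\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\ I\end{bmatrix}
$$

has no poles in $|\zeta|\le1$, and $X(1)$ has rank $m$.

The zero-order-hold discretization of $p^{(\nu)}=u$, with $p\in\mathbb R^m$, is of type $\nu$. It remains so if a stable actuator with invertible static gain is added. The range of $X(1)$ consists of rest configurations, which we call *positions*. The coupling *involves all positions* if $FX(1)$ has rank $m$. It *does not involve the positions* if $FX(1)=0$, as is the case for couplings on inputs or velocities.

## 3 Row sums of the dual Hessian

### 3.1 Reduction to active sets

In this section, we remove the barrier from the problem. Let $D$ be the difference matrix, $(Dw)_i=w_i-w_{i-1}$ with $w_{-1}=0$. Let $\mathcal X$ be the lower triangular block Toeplitz matrix formed from the Taylor coefficients of $X$, which decay exponentially. The trajectories with zero initial state are $z=\mathcal Xw$, with inputs $u=D^\nu w$. Put

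$$
\mathcal H=\mathcal X^T\operatorname{diag}(H,\dots,H,H')\mathcal X,\qquad \mathcal Y=\bar F\mathcal X .
$$

After a linear change of the input coordinates, we may assume that $X(1)^THX(1)=I$.

**Lemma 1** *For some $\rho\in(0,1)$,*

$$
\|\mathcal H_{ij}\|\lesssim\rho^{|i-j|},\qquad \Big\|\sum_j\mathcal H_{ij}-I\Big\|\lesssim\rho^i+\rho^{N-i},\qquad |w|^2\lesssim w^T\mathcal Hw.\tag{3}
$$

*Proof* The first two bounds follow from the decay of the Taylor coefficients, whose sum is $X(1)$. For the third, choose $L$ with $LX(1)=I$ and write $LX(\zeta)=I-(1-\zeta)V(\zeta)$. Then

$$
I=\sum_{l<\nu}\big((1-\zeta)V\big)^lLX+V^\nu\,[\,0\ \ I\,]X .
$$

Hence $X$ has a rational left inverse without poles in the closed unit disc, and $\mathcal X$ has a uniformly bounded left inverse. □

For subspaces $U_0,\dots,U_N\subset\mathbb R^m$, define

$$
\mathcal S=\{w:(D^\nu w)_i\in U_i\ \text{for all }i\},\qquad R_{\mathcal S}=Z(Z^T\mathcal HZ)^{-1}Z^T,\qquad W_{\mathcal S}=\mathcal YR_{\mathcal S}\mathcal Y^T,\tag{4}
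$$

where the columns of $Z$ are a basis of $\mathcal S$. The first part of the next proposition is a known property of weighted least squares [2], which has been used for barrier MPC in [15].

**Proposition 1**

1. *$W$ is a convex combination of matrices $W_{\mathcal S}$ in which every $U_i$ is the null space of a subset of the rows of $G$.*
2. *If every $U_i$ is the direction space of a face of $\mathcal U$, then $W_{\mathcal S}$ is a limit of matrices $W$, as $\tau\to0$ with $\lambda=0$ and suitable linear costs.*

*Proof* Let $R$ be the inverse of a positive definite form restricted to a subspace, as in (4). Adding $\theta aa^T$ to the form leaves $R$ unchanged if $Ra=0$. Otherwise, it changes $R$ into $R-tRaa^TR/(a^TRa)$ with $t\in[0,1)$. The value $t=1$ corresponds to imposing $a^Tw=0$. Treating the barrier terms one at a time proves part 1.

For part 2, choose $\bar u_i$ in the relative interior of the $i$th face and $u^\circ$ in the interior of $\mathcal U$. Choose the linear costs so that the inputs $(1-\tau)\bar u_i+\tau u^\circ$ minimize the local barrier problem. The weights of the inequalities active at $\bar u_i$ then tend to infinity, and all other weights tend to zero. □

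### 3.2 Projection onto splines with directed knots

In this section, we study the continuous counterpart of (4). Fix a finite set $\mathcal E\subset\mathbb R^m\setminus\{0\}$ of *directions*. A *knot system* $\Delta$ is a finite set of pairs $(t,v)\in\mathbb R\times\mathcal E$, each with a multiplicity $\mu\le\nu$. The space $S(\Delta)$ consists of the compactly supported functions $s:\mathbb R\to\mathbb R^m$ whose distributional derivative $s^{(\nu)}$ is a linear combination of the $v\delta_t^{(l)}$ with $0\le l<\mu$. Let $\Pi$ be the $L^2$ projector onto $S(\Delta)$.

**Theorem 1** *Suppose that $\nu=1$ or that $\mathcal E$ is linearly independent. Then, for compactly supported $f$,*

$$
\|\Pi f\|_{L^1}\lesssim\|f\|_{L^1},\qquad\|\Pi f\|_{L^\infty}\lesssim\|f\|_{L^\infty},\qquad\operatorname{Var}\Pi f\lesssim\operatorname{Var}f,
$$

*with constants depending only on $\nu$ and $\mathcal E$.*

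For $m=1$, the first two bounds are Shadrin's theorem [16]. We argue by induction on $\dim\operatorname{span}\mathcal E$, the case of dimension zero being trivial. Thus we assume that $\mathcal E$ spans $\mathbb R^m$, and that the theorem holds for all subsets of $\mathcal E$ that do not.

Cover the knots by *cells* $E_n=[y_n,y_{n+1}]$ with the following two properties:

- The directions of the knots in the interior of a cell do not span $\mathbb R^m$.
- The directions of the knots in each closed cell, except possibly the first and the last, span $\mathbb R^m$.

Such cells are obtained by scanning from left to right and closing a cell as soon as the knots after its left endpoint span. We write $n(a)$ for the index of a cell containing $a$.

**Lemma 2** *$S(\Delta)$ has a basis $(\phi_j)$, whose supports are intervals $J_j$ of lengths $\kappa_j>0$, with the following properties.*

1. *$\operatorname{Var}\phi_j\lesssim1$. Every point lies in boundedly many $J_j$, and every $J_j$ meets at most $n_0=n_0(\nu,\mathcal E)$ cells.*
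2. *There are functions $\psi_j$ with $\langle\psi_j,\phi_l\rangle=\delta_{jl}$ and $|\psi_j|\lesssim1/\kappa_j$. Each is supported in $J_j$, at distance $\gtrsim\kappa_j$ from both endpoints.*
3. *If a spline vanishes on a subinterval of $J_j$, then its coefficient of $\phi_j$ is zero.*

*Proof* Suppose first that $\mathcal E$ is independent. For each $v\in\mathcal E$, take $v$ times the B-splines on the knots with direction $v$. B-splines form a basis, are locally linearly independent and have variation at most two [3]. Each support is determined by $\nu+1$ consecutive knots, and every cell other than the first and the last contains a knot of every direction. This gives properties 1 and 3.

By the de Boor–Fix formula [3], the coefficient of the B-spline with knots $t_j,\dots,t_{j+\nu}$ in a scalar spline $s$ equals

$$
\sum_{l<\nu}(-1)^{\nu-1-l}\omega^{(\nu-1-l)}(t)s^{(l)}(t),\qquad\omega(t)=\frac1{(\nu-1)!}\prod_{l=1}^{\nu-1}(t_{j+l}-t),
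$$

at any non-knot $t\in J_j$. Let $I$ be the middle third of the longest knot interval in $J_j$. By equivalence of norms on polynomials, the coefficient is $\lesssim\kappa_j^{-1}\int_I|s|$. Representing this functional on $I$, and multiplying by the vector dual to $v$, gives $\psi_j$.

Suppose next that $\nu=1$. We use a minimal-span basis, as in trellis theory [10]. List the knots $(t_i,v_i)$ in order of time. The splines are the functions $\sum_i\eta_iv_i\mathbf 1_{[t_i,\infty)}$ with $\sum_i\eta_iv_i=0$. We call such an $\eta$ a relation.

For each $j$ such that $v_j$ lies in the span of the later directions, let $\ell(j)$ be the least index with $v_j\in\operatorname{span}(v_{j+1},\dots,v_{\ell(j)})$. Choose a relation $\eta^j$ with $\eta^j_j=1$ and minimal support within $\{j,\dots,\ell(j)\}$. These relations form a basis of all relations, since the first nonzero index of any relation is such a $j$. Each has at most $m+1$ nonzero entries, and its partial sums lie in a finite set depending only on $\mathcal E$.

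For fixed $l$, the partial sums $\sum_{i\le l}\eta^j_iv_i$ with $j\le l<\ell(j)$ are linearly independent. Indeed, a nontrivial vanishing combination, truncated after the index $l$, would be a relation whose first nonzero index $j$ satisfies $\ell(j)>l$. This contradicts the definition of $\ell(j)$.

Let $\phi_j$ be the spline given by $\eta^j$, discarding those with $t_j=t_{\ell(j)}$, which vanish. At every non-knot $t$, the vectors $\phi_j(t)$ with $t\in J_j$ are independent and belong to a fixed finite set. They therefore have bounded dual vectors. Taking $3/\kappa_j$ times the dual vector on the middle third of $J_j$ gives $\psi_j$. Finally, $J_j$ ends no later than the first spanning cell strictly to the right of $t_j$. All three properties follow. □

We record three consequences for a spline $s=\sum_j\gamma_j\phi_j$. First, properties 1 and 2 give, for every $a\in\mathbb R$,

$$
\sum_j\kappa_j\gamma_j^2\lesssim\int|s|^2\lesssim\sum_j\kappa_j\gamma_j^2,\qquad
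\sum_{j:\,a\notin\operatorname{int}J_j}(\kappa_j\gamma_j)^2\lesssim\int|t-a|\,|s(t)|^2dt.\tag{5}
$$

Second, by property 3, the $\phi_j$ supported in an open interval span the spline space of the knots in that interval.

Third, let $E$ be a closed subinterval of a cell, and let $\Pi_E$ be the projector for the knots in its interior. The induction hypothesis applies to $\Pi_E$. Let $\partial E$ be the boundedly many indices $j$ for which $J_j$ contains an endpoint of $E$, and put $s_E=\sum_{j\in\partial E}\gamma_j\phi_j$. If $s-f$ is orthogonal to the range of $\Pi_E$, then $s=s_E+\Pi_E(f-s_E)$ on $E$. Hence

$$
\int_E|s|\lesssim\int_E|f|+\sum_{j\in\partial E}\kappa_j|\gamma_j|.\tag{6}
$$

The next lemma is the key estimate.

**Lemma 3** *Let $\Pi^+$ be the projector for the knots in $(a,\infty)$. Suppose that $|f|\le1/h$, and that $f$ is supported in an interval $[a,a+h]$ that meets at most $n_0$ cells. Then*

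$$
\int(t-a)|\Pi^+f|^2dt\lesssim1.
$$

*Proof* Add to the knots in $(a,\infty)$ a knot of multiplicity $\nu$ at $a$ in every direction. Denote the resulting space and projector by $\hat S$ and $\hat\Pi$. We use the old cells, truncated at $a$, and the basis that Lemma 2 provides for $\hat S$.

The space $\hat S$ is spanned by the restrictions to $(a,\infty)$ of the truncated powers $v(t_i-t)_+^l$, $\nu-\mu_i\le l<\nu$, of the knots $t_i>a$. On $(a,\infty)$, define

$$
Ts(t)=(t-a)s(t)+\nu\int_t^\infty s .
$$

Then

$$
T(t_i-t)_+^l=(t_i-a)(t_i-t)_+^l+\Big(\frac\nu{l+1}-1\Big)(t_i-t)_+^{l+1}.\tag{7}
$$

The last term vanishes for $l=\nu-1$, so $T$ maps $\hat S$ into itself.

Put $s=\hat\Pi f$, $\Psi=\int(t-a)|s|^2$ and $p=\int s$. Testing with $Ts$ gives

$$
\Psi+\frac\nu2|p|^2=\langle s,Ts\rangle=\langle f,Ts\rangle\le(\nu+1)\int_a^{a+h}|s|+\nu|p| .
$$

By (6) and (5), the last integral is $\lesssim1+\Psi^{1/2}$. Hence $\Psi\lesssim1$, which proves the lemma with $\hat\Pi$ in place of $\Pi^+$.

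It remains to remove the added knots. Let $\mathcal J=\{j:a\in J_j\}$, a set of bounded size. The range of $\Pi^+$ consists of the elements of $\hat S$ that are orthogonal to $\psi_j$ for all $j\in\mathcal J$. Thus

$$
\Pi^+f=\hat\Pi f-\sum_{j\in\mathcal J}\beta_j\hat\Pi\psi_j,\qquad
\Gamma\beta=\big(\langle\psi_l,\hat\Pi f\rangle\big)_{l\in\mathcal J},\qquad
\Gamma_{lj}=\langle\psi_l,\hat\Pi\psi_j\rangle .
$$

Up to a constant factor, each of these $\psi_j$ satisfies the assumptions on $f$, with $h=\kappa_j$. Let $\Omega=\operatorname{diag}(\kappa_j)_{j\in\mathcal J}$. By the first part of the proof and (5), multiplying the linear system by $\Omega$ makes both its matrix and its right-hand side bounded.

Moreover, $\Gamma$ is a principal submatrix of the inverse Gram matrix of the basis. By (5), the eigenvalues of $\Omega^{1/2}\Gamma\Omega^{1/2}$ are bounded below, so $\det(\Omega\Gamma)\gtrsim1$. Cramer's rule gives $|\beta|\lesssim1$, and the claim follows. □

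We now iterate this estimate, following the argument used for band matrices in [4].

**Lemma 4** *There is $\theta=\theta(\nu,\mathcal E)\in(0,1)$ with the following property. If $s=\sum_j\gamma_j\phi_j$ is orthogonal to all $\phi_j$ supported in $(a,\infty)$, then*

$$
\int_{E_n\cap[a,\infty)}|s|\lesssim\theta^{\,n-n(a)}\sum_{j:\,a\in J_j}\kappa_j|\gamma_j|,\qquad n\ge n(a).
$$

*The same holds with left and right interchanged.*

*Proof* Put $\alpha_j=\kappa_j|\gamma_j|$. By orthogonality,

$$
\sum_{J_j\subset(a,\infty)}\gamma_j\phi_j=-\sum_{a\in J_j}\gamma_j\Pi^+(\phi_j\mathbf 1_{(a,\infty)}).
$$

Lemma 3 applies to a constant multiple of $\phi_j\mathbf 1_{(a,\infty)}/\kappa_j$. Together with (5), it gives

$$
\sum_{J_j\subset(a,\infty)}\alpha_j^2\lesssim\sum_{a\in J_j}\alpha_j^2 .\tag{8}
$$

The same inequality holds with $a$ replaced by any $y_n\ge a$. Let $\Sigma_n$ be the sum of $\alpha_j^2$ over the supports that meet $[y_n,\infty)$, with $\Sigma_n=0$ beyond the last endpoint. Then (8) and property 1 give $\Sigma_n\lesssim\Sigma_n-\Sigma_{n+n_0+1}$. Hence $\Sigma_n$ decays geometrically, from an initial value bounded by (8). Now apply (6) with $f=0$. The mirror statement follows by reflection. □

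*Proof of Theorem 1* Let $\mathcal K(t,a)$ be the kernel of $\Pi$. Fix a non-knot $a$ and a unit vector $\xi$, and let $\Pi^\pm$ be the projectors for the knots on the two sides of $a$. For $j\in\mathcal J=\{j:a\in J_j\}$, put $\tilde\phi_j=\phi_j-\Pi^+\phi_j-\Pi^-\phi_j$. Lemma 4 gives

$$
\int_{E_n}|\tilde\phi_j|\lesssim\kappa_j\theta^{|n-n(a)|}.
$$

The spline $\mathcal K(\cdot,a)\xi$ is orthogonal to the ranges of $\Pi^\pm$. It therefore equals $\sum_{j\in\mathcal J}\gamma_j\tilde\phi_j$, where

$$
\tilde\Gamma\gamma=\big(\xi^T\phi_l(a)\big)_{l\in\mathcal J},\qquad\tilde\Gamma_{lj}=\langle\phi_l,\tilde\phi_j\rangle=\langle\tilde\phi_l,\tilde\phi_j\rangle .
$$

With $\Omega=\operatorname{diag}(\kappa_j)_{j\in\mathcal J}$, the matrix $\tilde\Gamma\Omega^{-1}$ has bounded entries. By (5), its determinant is bounded below. Cramer's rule gives $\kappa_j|\gamma_j|\lesssim1$, and therefore

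$$
\int_{E_n}\|\mathcal K(t,a)\|\,dt\lesssim\theta^{|n-n(a)|}.\tag{9}
$$

Since $\mathcal K(a,t)=\mathcal K(t,a)^T$, this proves the first two bounds.

For the third bound, write a function of bounded variation as a superposition of steps. It then suffices to show that $\operatorname{Var}\Pi(\xi\mathbf 1_{(y,\infty)})\lesssim1$ for all $y$.

Any $2\nu$ consecutive spanning cells carry a *transition*. By this we mean a function of variation $\lesssim1$ that equals $0$ to their left and $\xi$ to their right, and whose $\nu$th derivative is a combination of the $v\delta_t$ of their knots. For $\nu=1$, use steps along a basis of directions. For $\nu\ge2$, use in each direction the primitive of a B-spline of order $\nu-1$ on $\nu$ distinct knots.

Let $g\in S(\Delta)$ be a transition just after $y$ minus a transition in the last spanning cells. Take $g=0$ if too few cells follow $y$. Let $f$ be the restriction of $\xi\mathbf 1_{(y,\infty)}-g$ to the union of the cells. Then $\operatorname{Var}g$ and $\operatorname{Var}f$ are bounded, and $f$ is supported in boundedly many cells. It remains to bound the variation of $s=\Pi f=\sum_j\gamma_j\phi_j$.

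By (9), $\sum_n\sup_{E_n}|s|\lesssim1$. Let $s^\times$ be the part of $s$ formed by the $\phi_j$ whose supports contain an endpoint of a cell. Since $|\gamma_j|\lesssim\sup_{J_j}|s|$, the coefficients of $s^\times$ have a bounded absolute sum. Finally,

$$
s=s^\times+\sum_n\Pi_{E_n}\big((f-s^\times)\mathbf 1_{E_n}\big),
$$

so the induction hypothesis and property 1 give $\operatorname{Var}s\lesssim1$. □

The multiplier $T$ also turns the bound on the variation into decay in time.

**Lemma 5** *Under the assumption of Theorem 1, let $\mathcal E$ span $\mathbb R^m$. Suppose that all knots lie in $[0,N+1]$, and that $N+1$ has multiplicity $\nu$ in every direction. If $f$ is supported in $[j,j+1]\subset[0,N+1]$ and $\operatorname{Var}f\lesssim1$, then $s=\Pi f$ satisfies*

$$
\int|s|\,dt+\sup_t\,(1+|t-j|)|s(t)|+\int(1+|t-j|)\,|ds|\lesssim1 .
$$

*Proof* All functions are restricted to $[0,N+1]$. Write $I_-g=\int_0^tg$ and $I_+g=\int_t^{N+1}g$. By the mirror image of (7), the map $T'g=(t-j)g-\nu I_-g$ preserves $S(\Delta)$. For $g\in S(\Delta)$,

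$$
\langle(t-j)s,g\rangle=\langle f,T'g\rangle+\nu\langle I_+s,g\rangle=\langle(t-j)f-\nu I_+f+\nu I_+s,\ g\rangle .
$$

Since $T's\in S(\Delta)$, it follows that

$$
(t-j)s=\nu I_-s+\Pi\big((t-j)f-\nu I_+f+\nu I_+s-\nu I_-s\big).
$$

Theorem 1 bounds $\int|s|$, and hence the variations of $I_\pm s$. A second application bounds the variations of $s$ and of $(t-j)s$. The claim follows from the product rule. □

### 3.3 Bounded row sums

We now return to the control problem. We first treat a special cost, for which (4) is exactly a spline projection, and then pass to the actual cost.

**Theorem 2** *Let the subsystem be of type $\nu$. Suppose that $\nu=1$ or that $\mathcal U$ is a parallelotope. Then, for all $N$, $\tau$, $\lambda$, linear costs and initial states,*

$$
\max_i\sum_j\|W_{ij}\|\lesssim1,\qquad\|W_{ij}\|\lesssim\frac1{1+|i-j|}.\tag{10}
$$

*If in addition $FX(1)=0$, then*

$$
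\max_i\sum_j(1+|i-j|)\|W_{ij}\|\lesssim1 .\tag{11}
$$

*Proof* By Proposition 1, it suffices to treat $W_{\mathcal S}$. For a parallelotope, let $\mathcal E$ consist of its $m$ edge directions. Otherwise $\nu=1$, and we let $\mathcal E$ contain a basis of the null space of every subset of the rows of $G$. In both cases Theorem 1 applies, and every $U_i$ has a basis in $\mathcal E$.

*A special cost.* Let $\beta$ be the cardinal B-spline of order $\nu$ on $[0,\nu]$. Let $\mathcal Bw$ be the restriction of $\sum_{i=0}^Nw_i\beta(\cdot-i)$ to $[0,N+1]$. To the left of $N+1$, we have $(\mathcal Bw)^{(\nu)}=\sum_i(D^\nu w)_i\delta_i$. Thus $\mathcal B$ maps $\mathcal S$ onto a space $S(\Delta)$ of the kind considered in Lemma 5.

By local linear independence, there is a fixed polynomial $\psi$ on $[0,1]$, extended by zero, such that

$$
w_i=\int\psi(t-i)(\mathcal Bw)(t)\,dt .\tag{12}
$$

The Gram matrix $\mathcal H_0=\mathcal B^*\mathcal B$ satisfies (3), since the translates of $\beta$ sum to one and (12) holds. Let $R_0$ be the matrix $R_{\mathcal S}$ of (4), with $\mathcal H_0$ in place of $\mathcal H$.

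If $w$ is the $j$th block column of $R_0$ applied to a unit vector $\xi$, then (12) shows that $\mathcal Bw=\Pi(\xi\psi(\cdot-j))$. Also by (12), $|w_i-w_{i-1}|$ is bounded by a constant times the variation of $\mathcal Bw$ on $[i-1,i+1]$. Lemma 5 therefore gives

$$
\|R_0\|_{(0)}+\|R_0\|_{(*)}+\|DR_0\|_{(1)}\lesssim1 .\tag{13}
$$

*The actual cost.* Put $Q=\mathcal H-\mathcal H_0$ and $R=R_{\mathcal S}$. Write

$$
(Qw)_i=\Big(\sum_jQ_{ij}\Big)w_i+\sum_jQ_{ij}(w_j-w_i).
$$

By (3), this gives $Q=Q_0+Q_1D$. Here $Q_0$ is block diagonal with $\sum_i\|(Q_0)_{ii}\|\lesssim1$, and $Q_1$ decays exponentially away from the diagonal. By (13), the matrix $L=I+QR_0$ satisfies $\|L\|_{(1)}\lesssim1$.

Both $R\mathcal H$ and $R_0\mathcal H_0$ act as the identity on $\mathcal S$. By symmetry, it follows that $R_0-R=RQR_0$. Consequently,

$$
V:=L^{-1}=I-QR,\qquad R=R_0V,\qquad\|V\|\lesssim1 .
$$

We bound $\|V\|_{(1)}$ by the commutator argument for inverse-closed algebras, cf. [1, 6]. With $\Theta=\operatorname{diag}(0,I,\dots,NI)$, we have $[\Theta,V]=-V[\Theta,L]V$. Hence

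$$
\max_j\sum_i|i-j|\,\|V_{ij}\|\lesssim\|V\|_{(0)}^2 .\tag{14}
$$

Split a block column of $V$ at distance $n\ge1$ from the diagonal, and apply the Cauchy–Schwarz inequality to the inner part. This gives

$$
\|V\|_{(0)}\le K\sqrt n+K\|V\|_{(0)}^2/n .
$$

The choice $n=\lceil2K\|V\|_{(0)}\rceil$ shows that $\|V\|_{(0)}\lesssim1$. By (14), $\|V\|_{(1)}\lesssim1$, so (13) also holds for $R=R_0V$.

*Conclusion.* The matrix $\mathcal Y$ decays exponentially away from the diagonal, so (10) holds for $W_{\mathcal S}=\mathcal YR\mathcal Y^T$. If $FX(1)=0$, then $FX(\zeta)$ is divisible by $1-\zeta$. Thus $\mathcal Y=\mathcal Y_1D$ with $\mathcal Y_1$ exponentially decaying, and (11) follows from the bound on $DR$. □

### 3.4 Unbounded row sums

In this section, we show that the geometric condition of Theorem 2 is necessary. Dependent edge directions allow a large, short excursion that almost cancels itself, but leaves a small offset for the rest of the horizon.

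**Theorem 3** *Let the subsystem be of type $\nu\ge2$. Suppose that $\mathcal U$ is not a parallelotope, and that $FX(1)$ has rank $m$. Then, for every sufficiently large $N$, there are $\tau>0$, linear costs and an index $j\le N/4$ such that, at $\lambda=0$,*

$$
\sum_{i\ge N/2}\|W_{ij}\|\gtrsim N^{\frac{\nu-1}{2\nu-1}} .
$$

*In particular, both bounds in (10) fail.*

*Proof* The edge directions of $\mathcal U$ span $\mathbb R^m$. If there were only $m$ of them, up to scaling, then every facet would be parallel to $m-1$ of them, and $\mathcal U$ would be a parallelotope. Hence there is a minimal dependent set of $r\ge3$ edge directions. After scaling, $v_1+\dots+v_r=0$, and $v_2,\dots,v_r$ are independent.

Let $h=\lfloor N^{1/(2\nu-1)}\rfloor$, and define

$$
T_1=\{0\},\qquad T_2=\{h,2h,\dots,\nu h\},\qquad T_3=\{1,\dots,\nu-1\}.
$$

For $l\ge4$, let $T_l$ consist of $\nu$ further times in $[0,r\nu]$, with all the sets disjoint. Take $U_i=\mathbb Rv_l$ for $i\in T_l$, and $U_i=\{0\}$ otherwise. These are direction spaces of edges and vertices. By Proposition 1, it suffices to prove the bound for $W_{\mathcal S}$.

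*The space $\mathcal S$.* Consider the polynomials $\chi_s(i)=\binom{i-s+\nu-1}{\nu-1}$. Any $\nu$ of them with distinct $s$ form a basis of the polynomials of degree below $\nu$. The elements of $\mathcal S$ are

$$
w_i=\sum_lv_l\sum_{s\in T_l,\ s\le i}\gamma_s\chi_s(i).
$$

Put $p_l=\sum_{s\in T_l}\gamma_s\chi_s$. For $i\ge\nu h$, the sequence $w$ coincides with the polynomial

$$
q=\sum_lv_lp_l=\sum_{l\ge2}v_l(p_l-p_1).
$$

Let $\varepsilon(w)=\max_{[0,N]}|q|$. By independence, $|p_l-p_1|\lesssim\varepsilon(w)$ on $[0,N]$. We claim that all coefficients $\gamma_s$ are $\lesssim\varepsilon(w)$.

- The polynomial $p_3-p_1$ is a combination of the fixed basis $\chi_0,\dots,\chi_{\nu-1}$. This proves the claim on $T_1\cup T_3$.
- For $l\ge4$, it follows that $|p_l|\lesssim\varepsilon(w)$ on $[0,\nu]$. This proves the claim on $T_l$.
- On $[0,h]$, we have $|p_2|\lesssim\varepsilon(w)h^{\nu-1}$. The polynomials $h^{1-\nu}\chi_{nh}(ht)$, $1\le n\le\nu$, converge to the basis $(t-n)^{\nu-1}/(\nu-1)!$. This proves the claim on $T_2$.

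Thus $|w_i|\lesssim\varepsilon(w)h^{\nu-1}$ for $i\le\nu h$, and

$$
w^T\mathcal Hw\lesssim\varepsilon(w)^2(h^{2\nu-1}+N)\lesssim\varepsilon(w)^2N .\tag{15}
$$

Markov's inequality gives $|q'|\lesssim\varepsilon(w)/N$ on $[0,N]$. Since $\mathcal Y$ decays exponentially,

$$
(\mathcal Yw)_i=FX(1)q(i)+O(\varepsilon(w)/N),\qquad i\ge N/2 .
$$

As $FX(1)$ is injective, equivalence of norms on polynomials yields, for large $N$,

$$
\sum_{i\ge N/2}|(\mathcal Yw)_i|\gtrsim\varepsilon(w)N .\tag{16}
$$

*A large excursion.* We have $\sum_{s=0}^{\nu-1}(-1)^s\binom{\nu-1}s\chi_s=1$. We can therefore choose $g\in\mathcal S$ with $p_1=\chi_0$, $p_3=\chi_0-1$, and $p_l=\chi_0$ for all other $l$. Then $q=-v_3$, so $g^T\mathcal Hg\lesssim N$ by (15). Moreover,

$$
g_i=-v_2\chi_0(i)-v_3,\qquad r\nu\le i<h .
$$

For $j=h-1$, it follows that $(\mathcal Yg)_j=-FX(1)v_2\chi_0(j)+O(h^{\nu-2})$. Hence $|(\mathcal Yg)_j|\gtrsim h^{\nu-1}$.

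*Conclusion.* Let $\xi$ have a unit vector parallel to $(\mathcal Yg)_j$ in block $j$, and zeros elsewhere. Put $w=R_{\mathcal S}\mathcal Y^T\xi$. Then $w^T\mathcal Hg=|(\mathcal Yg)_j|$. The Cauchy–Schwarz inequality and (15) give

$$
h^{\nu-1}\lesssim(w^T\mathcal Hw)^{1/2}(g^T\mathcal Hg)^{1/2}\lesssim\varepsilon(w)N .
$$

Since $\mathcal Yw=W_{\mathcal S}\xi$, the theorem follows from (16). □

*Remark 1* For $M$ identical subsystems, $\nabla^2d=MW$, so the growth occurs in the dual Hessian itself. Since $\|W\|\lesssim1$, the row sums are always $\lesssim\sqrt{N+1}$. The exponent in Theorem 3 approaches this limit as $\nu$ grows. We do not claim that it is optimal for a given polytope.

### 3.5 Consequences for the banded approximation

Let $\lfloor\nabla^2d\rceil_b$ be the clipped dual Hessian of [8], which retains the blocks with $|i-j|\le b$.

**Corollary 1** *Suppose that every subsystem satisfies the assumptions of Theorem 2, and that no coupling involves the positions. Then there is a constant $K$, independent of $N$, $\tau$ and $\lambda$, such that*

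$$
\big\|\lfloor\nabla^2d\rceil_b-\nabla^2d\big\|\le\frac K{b+2}.
$$

*At any point where $\nabla^2d\succeq\sigma I$ with $\sigma>0$, every $b\ge3K/\sigma$ gives a positive definite clipped Hessian with*

$$
\big\|\big(\lfloor\nabla^2d\rceil_b-\nabla^2d\big)\lfloor\nabla^2d\rceil_b^{-1}\big\|\le\tfrac12 .
$$

*Proof* Sum (11) over the subsystems. The discarded part is symmetric, so its spectral norm is at most its largest block row sum. If $b\ge3K/\sigma$, this norm is at most $\sigma/3$, and the clipped Hessian is at least $(2\sigma/3)I$. □

*Remark 2* The last quantity is the coefficient of the linear term in the convergence estimate of [8, Theorem 2].

*Remark 3* Applying Theorem 2 with $F=I$ bounds the row sums of $\partial z^*/\partial\lambda$, where $z^*$ is the local minimizer. Under the assumptions of that theorem, integration gives

$$
\max_i|z_i^*(\lambda,\tau)-z_i^*(\lambda',\tau)|\lesssim\max_i|\lambda_i-\lambda_i'| .
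$$

The same bound holds for the problem without a barrier, by letting $\tau\to0$.

## 4 Examples

In this section, we show that the rates above cannot be improved. By Proposition 1, both examples are limits of actual Hessians.

### 4.1 A coupling on positions

Consider any subsystem of type $\nu$ with $FX(1)\ne0$. Choose an edge direction $v$ with $FX(1)v\ne0$. Let $U_0=\mathbb Rv$, and let all other $U_i$ be zero. Then $\mathcal S$ is spanned by $g_i=v\chi_0(i)$, and

$$
W_{\mathcal S}=\frac{(\mathcal Yg)(\mathcal Yg)^T}{g^T\mathcal Hg}.
$$

For large $N$, the denominator has order $N^{2\nu-1}$. The blocks $(\mathcal Yg)_i$ are $O(N^{\nu-1})$, and they have exactly this order for $i\ge N/2$. Hence all blocks of $W_{\mathcal S}$ are $O(1/N)$, and those with $i,j\ge N/2$ are $\gtrsim1/N$. The rate $1/|i-j|$ in (10) is therefore attained.

Moreover, $\|W_{\mathcal S}\|\gtrsim1$, whereas its clipped version has norm $O((b+1)/N)$. For every fixed $b$, the clipping error on long horizons thus exceeds a positive constant that does not depend on $b$. The restriction on the couplings in Corollary 1 is necessary.

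### 4.2 A coupling on inputs

Let $x_{i+1}=x_i+u_i$, $\mathcal U=[-1,1]$, $H=H'=I$, $F=[\,0\ \ 1\,]$ and $N=2L$. Suppose that the input is saturated except at the times $0$ and $L$. The reduced Hessian in $(u_0,u_L)$ is

$$
\begin{bmatrix}2L+1&L\\L&L+1\end{bmatrix},\qquad\text{so that}\qquad|(W_{\mathcal S})_{0L}|=\frac L{L^2+3L+1}\ge\frac1{L+4}.
$$

With $b=L-1$, the clipping error is at least $1/(b+5)$. The rate in Corollary 1 is therefore attained.

## 5 Conclusions

For input-constrained subsystems of type $\nu$ whose coupling involves all positions, we have determined when the row sums of the dual Hessian are uniformly bounded. This holds for every polytope if $\nu=1$, and exactly for parallelotopes if $\nu\ge2$, whatever the positive definite weights. In these cases, a decay like $1/|i-j|$ survives at every barrier parameter, and clipping has uniform error $O(1/b)$ for couplings that do not involve the positions.

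The analysis does not cover state constraints, undamped oscillatory modes, or input channels with different numbers of integrators. The exact growth rate for polytopes other than parallelotopes also remains open.
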